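# Report: Optimal Complexity of Quadratic Regularization with a p-Bit Parameter on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Background

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12(x-x_*)^TA(x-x_*).$$

**AS. 1.** *$A$ is symmetric with eigenvalues in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu\ge2$.*

Monnet and Rahbarnia [1] analyze quadratic regularization in finite precision (see also [2]). Their multi-precision variant scales the regularization parameter $\sigma_k$ by powers of two, so that it always fits in the coarsest format. They leave the next parameter free within an interval, and their analysis treats all choices alike. Such an analysis cannot give better than linear dependence on $\kappa$, because a constant parameter is one of the choices.

We ask how fast the method can be when this choice is made well, and how much the format of $\sigma_k$ then costs.

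The positive numbers with a $p$-bit significand and an unbounded exponent form the set

$$\Sigma=\Sigma_p=\{m2^e:\ m,e\in\mathbb Z,\ 2^{p-1}\le m<2^p\}.$$

The machine precision is $u=2^{-p}$, and $\Sigma_1$ is the set of powers of two.

**AS. 2.** *Every $\sigma_k$ belongs to $\Sigma_p$. Except in Section 6, all other computations are exact.*

Algorithm 1 is the method of [1] with $\eta_1=\eta_2=\eta$, a relative stopping test and no error control. We omit the safeguard $\sigma_{min}$, since the rules constructed below never go under $\mu/16$.

---

**Algorithm 1** Quadratic regularization

**Step 0: Initialization:** Choose $x_0$, $\sigma_0\in\Sigma$, $0<\epsilon\le\frac12$, $0<\eta<1$ and $0<\gamma_1<1<\gamma_2\le\gamma_3$. Set $k=0$.

**Step 1: Stopping test:** Let $g_k=\nabla f(x_k)$. Stop if $\|g_k\|\le\epsilon\|g_0\|$.

**Step 2: Trial step:** Let $s_k=-g_k/\sigma_k$ and $\rho_k=\big(f(x_k)-f(x_k+s_k)\big)/(-g_k^Ts_k)$.

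**Step 3: Acceptance:** If $\rho_k\ge\eta$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

**Step 4: Parameter update:** Choose $\sigma_{k+1}\in\Sigma$ in $[\gamma_1\sigma_k,\sigma_k]$ after an acceptance, and in $[\gamma_2\sigma_k,\gamma_3\sigma_k]$ after a rejection. Increase $k$ and return to Step 1.

---

A *rule* is a way of making the choice in Step 4. We define an exponent $\alpha_p\in(\frac12,1)$ and prove the following under AS.1 and AS.2. The upper bounds are for fixed $p$ and $\eta$.

- A rule that knows $\mu$, $L$ and $\epsilon$ needs $O(\kappa^{\alpha_p}\log(1/\epsilon))$ iterations (Theorem 1).
- A rule that sees only which steps are accepted needs $O(\kappa^{\alpha_p}\log(\kappa/\epsilon))$ iterations from any $\sigma_0\in[\mu/2,L]$. It uses $(\gamma_1,\gamma_2,\gamma_3)=(\frac12,2,32)$ (Theorem 2).
- In the worst case, every rule needs $\Omega(\kappa^{\alpha_p}\log(1/\epsilon))$ iterations, even if it knows $A$ and ignores the ratio test (Theorem 3).
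- A third rule needs $O(\kappa^{\alpha_p}\log(\kappa/\epsilon))$ iterations under rounding errors that are polynomially small in $\epsilon/\kappa$. It knows $\mu$, $L$ and $\epsilon$, and uses $\gamma_3=1/\gamma_1$ of order $\kappa$ (Theorem 4). We claim no numerical stability for the first two rules.
- One has $0.525<\alpha_1<0.526$, and $\alpha_p=\frac12+(1+o(1))\,u/(2\pi^2)$ as $p\to\infty$ (Theorem 5).

Thus the ratio test does not prevent acceleration on quadratics. Powers of two come close to the optimal exponent $\frac12$, and no fixed format reaches it.

With real parameters and no ratio test, Young [3] obtains the exponent $\frac12$ from Chebyshev roots, whose order governs stability [4]. The closest work to ours distributes real parameters by the arcsine law [5, 6]. From it we take the use of logarithmic potentials, and from [6] the view of the problem as a game between steps and curvatures. Geometrically spaced steps are used for clustered spectra in [7]. Monotone gradient methods are studied in [8], and [9] constructs accelerated real schedules whose prefixes give a cumulative decrease.

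We know of no earlier accelerated bound for gradient steps that each pass a ratio test, and of no sharp exponent for a floating-point format. Our upper bounds concern quadratics only. On general smooth strongly convex functions, predetermined schedules cannot beat the exponent $0.786\ldots$ [10].

## 2 Finite Precision Parameters

We write $\ell(x)=\log|1-x|$ and $\ell^+=\max(\ell,0)$. Unless stated otherwise, $C$ is a constant that depends only on $p$ and $\eta$ and may change from line to line.

### 2.1 Residual Polynomials and Ratio Test

The *polynomial* of a list of parameters is $Q(\lambda)=\prod_\sigma(1-\lambda/\sigma)$. Accepted steps with these parameters multiply the gradient by $Q(A)$. We work in an eigenbasis of $A$, where $g^i$ is the component of $g$ for the eigenvalue $\lambda_i$.

Expanding $f$ gives $\rho_k=\rho(g_k,\sigma_k)$, where

$$\rho(g,\sigma)=1-\frac{g^TAg}{2\sigma\|g\|^2}.$$

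Accepted steps decrease $f$, and $2\mu f\le\|\nabla f\|^2\le2Lf$. Hence

$$\|g_l\|^2\le\kappa\|g_k\|^2\qquad(l\ge k).\tag{1}$$

**Lemma 1.** *Let $0<\theta<1$. If $\rho(g,\sigma)\ge1-\theta$, then $\sigma>\mu/2$. Otherwise $\sigma<L/(2\theta)$ and*

$$\theta\|g\|^2<\sum_{\lambda_i>\theta\sigma}\frac{\lambda_i}{\sigma}(g^i)^2.\tag{2}$$

*Proof.* The inequality $\rho<1-\theta$ is equivalent to $2\theta\|g\|^2<\sum_i(\lambda_i/\sigma)(g^i)^2$. The bounds on $\sigma$ follow from AS.1. The terms with $\lambda_i\le\theta\sigma$ contribute at most $\theta\|g\|^2$, which gives (2). □

### 2.2 Critical Exponent

For $0<\alpha<1$ and $x>0$, let

$$K_\alpha(x)=\sum_{j\in\mathbb Z}(2^jx)^{-\alpha}\ell(2^jx).$$

This function is invariant under $x\mapsto2x$. It is jointly continuous in $(\alpha,x)$ with values in $[-\infty,\infty)$, and it is infinite only at powers of two. The classical Mellin transform of $\ell$ gives, for $\omega\in(2\pi/\log2)\mathbb Z$,

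$$\int_1^2K_\alpha(x)x^{-i\omega}\frac{dx}x=\int_0^\infty y^{-\alpha-i\omega}\ell(y)\frac{dy}y=M(\alpha+i\omega),\qquad M(z)=\frac\pi z\cot\pi z.\tag{3}$$

Let $S=\Sigma\cap[1,2)$, which has $2^{p-1}$ elements. Define

$$v(\alpha)=\min_c\ \sup_{\lambda\in[1,2]\setminus\Sigma}\int K_\alpha(\lambda/\sigma)\,dc(\sigma),$$

where $c$ ranges over the probability measures on $S$. The minimum is attained, because a supremum of linear functions of $c$ is lower semicontinuous.

**Lemma 2.** *The function $v$ is continuous and strictly decreasing on $[\frac12,1)$, and has a zero $\alpha_p\in(\frac12,1)$. There are probability measures $c$ on $S$ and $w$ on $(1,2)\setminus\Sigma$, the latter with at most $|S|+1$ atoms, such that*

$$\int K_{\alpha_p}(\lambda/\sigma)\,dc(\sigma)\le0\quad(\lambda>0),\qquad\int K_{\alpha_p}(\lambda/\sigma)\,dw(\lambda)\ge0\quad(\sigma\in\Sigma).\tag{4}$$

*Proof.* When $x$ is not a power of two,

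$$\partial_\alpha K_\alpha(x)=-\sum_{y\in2^{\mathbb Z}x}y^{-\alpha}\ell(y)\log y.$$

This is bounded uniformly in $x$, and locally uniformly in $\alpha$. The only positive term has $1<y<2$, and it is at most $(y-1)|\log(y-1)|\le1/e$. For $\alpha\ge\frac12$, the term with $\frac14<y<\frac12$ is at most $-\sqrt y\,|\log y|<-0.49$. Hence $v$ is continuous and strictly decreasing.

For any $c$, the function $\lambda\mapsto\int K_{1/2}(\lambda/\sigma)\,dc(\sigma)$ has integral $M(\frac12)=0$ by (3). It tends to $-\infty$ at the atoms of $c$, so it is positive somewhere. Thus $v(\frac12)>0$. Since $y^{-\alpha}\ell(y)\le-y^{1-\alpha}$ for $y<1$, one has $\sup_xK_\alpha(x)\to-\infty$ as $\alpha\to1$. This gives $\alpha_p$ and $c$.

Consider the convex hull of the vectors $(K_{\alpha_p}(\lambda/\sigma))_{\sigma\in S}$ for $\lambda\in[1,2]\setminus\Sigma$. For every $\zeta>0$, it contains a vector whose entries all exceed $-\zeta$. Otherwise a separating hyperplane would give $v(\alpha_p)\le-\zeta$.

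By Carathéodory's theorem, this vector is a convex combination of $|S|+1$ generators. Let $\zeta\to0$ along a subsequence on which the weights and the points converge. Since $K_{\alpha_p}$ is bounded above, terms whose weight tends to zero have a nonpositive upper limit. The limit measure $w$ therefore satisfies (4), which also excludes atoms in $\Sigma$. □

Until Section 7 we write $\alpha=\alpha_p$. We extend $c$ and $w$ to all scales by

$$N=\sum_{\sigma\in S}\sum_{j\in\mathbb Z}c(\sigma)(2^j\sigma)^\alpha\delta_{2^j\sigma},\qquad W=\sum_\lambda\sum_{j\in\mathbb Z}w(\lambda)(2^j\lambda)^{-\alpha}\delta_{2^j\lambda}.$$

Then (4) becomes

$$\int\ell(\lambda/\sigma)\,dN(\sigma)\le0\quad(\lambda>0),\qquad\int\ell(\lambda/\sigma)\,dW(\lambda)\ge0\quad(\sigma\in\Sigma).\tag{5}$$

Either half-open interval $I$ with endpoints $y$ and $2y$ satisfies

$$y^\alpha\le N(I)\le2y^\alpha,\qquad\tfrac12y^{-\alpha}\le W(I)\le y^{-\alpha}.\tag{6}$$

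### 2.3 Balanced Lists

For $\Lambda\in\Sigma$, replace the part of $N$ above $\Lambda$ by a single atom:

$$N_\Lambda=N|_{(0,\Lambda]}+\delta_\Lambda\int_{\sigma>\Lambda}\frac\Lambda\sigma\,dN(\sigma).$$

By (6), the total mass of $N_\Lambda$ is at most $C\Lambda^\alpha$.

A finite list in $\Sigma\cap(a,\Lambda]$ is *$(a,T,\Delta)$-balanced* if, for every $y\ge a$, the number of its entries above $y$ is within $\Delta$ of $TN_\Lambda((y,\Lambda])$.

**Lemma 3.** *There is $H\ge1$, depending only on $p$, with the following property. Let $0<a<\Lambda$, and let $Q$ be the polynomial of an $(a,T,\Delta)$-balanced list. For $0<\lambda\le\Lambda/2$ and $x=\lambda/a$,*

$$\log|Q(\lambda)|\le-Ta^\alpha\max\{\ell^+(x),\tfrac14\min(1,x)\}+\Delta\big(3H+2\ell^+(x)\big).$$

*Proof.* Let $\varphi(\sigma)=\max\{\ell(\lambda/\sigma),-H\}$. We first choose $H$ so that $\int\varphi\,dN\le0$ for every $\lambda>0$. If the truncation is inactive at all atoms of $N$, this is (5). Otherwise it is active at an atom $\sigma>\lambda/2$, and (6) gives

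$$\int\varphi\,dN\le\int\ell^+(\lambda/\sigma)\,dN-\tfrac12Hc_{min}\lambda^\alpha\le(C-\tfrac12Hc_{min})\lambda^\alpha.$$

Here $c_{min}$ is the least positive weight of $c$. It suffices to take $H$ large.

For $\sigma\ge\Lambda$ the truncation is inactive, and the concavity of $\ell$ on $[0,1)$ gives $\varphi(\sigma)\ge(\Lambda/\sigma)\varphi(\Lambda)$. Therefore

$$\int_{(a,\Lambda]}\varphi\,dN_\Lambda\le U:=\int_{(a,\infty)}\varphi\,dN.$$

If $x\le2$, then $\varphi\le0$ on $(a,\infty)$ and $\varphi\le-x/4$ on $(2a,4a]$. Hence $U\le-a^\alpha x/4$, while $\ell^+(x)=0$.

If $x>2$, we use $U\le-\int_{(0,a]}\varphi\,dN$. One has $\varphi\ge\ell^+(x)$ on $(0,a]$ and $\varphi\ge\log3$ on $(0,a/2]$. Since $N((0,y])\ge y^\alpha$ by (6), we get $U\le-a^\alpha\max\{\ell^+(x),\frac12\}$.

Finally, let $\xi$ be the counting measure of the list minus $TN_\Lambda|_{(a,\Lambda]}$. Integrating by parts, as in Koksma's inequality [11], gives

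$$\int\varphi\,d\xi=\varphi(a)\,\xi((a,\Lambda])+\int_a^\Lambda\xi((y,\Lambda])\,\varphi'(y)\,dy.$$

One has $|\varphi(a)|\le H+\ell^+(x)$, and the variation of $\varphi$ on $[a,\Lambda]$ is at most $2H+\ell^+(x)$. The result follows because $\ell(\lambda/\sigma)\le\varphi(\sigma)$. □

## 3 Adaptive Algorithm

Given $\Lambda\in\Sigma$ and $T>0$, let $y_0\ge y_1\ge\cdots$ be the list that has exactly $\lceil TN_\Lambda((y,\Lambda])\rceil$ entries above each $y>0$. It starts at $\Lambda$ and has at most $CT\Lambda^\alpha+1$ entries. We pad it with zeros.

A *sweep* first tries $\sigma=\Lambda$. After its $j$-th acceptance, it replaces $\sigma$ by $\max(\sigma/2,y_j)$. It ends at its first rejection. For $p=1$ and large $T$, a sweep takes about $T\sigma^\alpha$ steps at each power of two $\sigma<\Lambda$ and then halves $\sigma$.

A rejection shows that large eigenvalues still carry part of the gradient. If the sweep has already damped all of them, the whole gradient must be small. Eigenvalues above $\Lambda/2$ may have escaped, and Algorithm 2 probes for them.

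---

**Algorithm 2** Rule for Step 4 of Algorithm 1

**Step 0: Initialization:** Set $\Lambda=\sigma_0$ and $T=\sigma_0^{-\alpha}$.

**Step 1: Sweep:** Perform a sweep with $(\Lambda,T)$.

**Step 2: Probe:** Starting with the rejection that ended the sweep, double $\sigma$ after each rejection and halve it after each acceptance. End the probe as soon as

- (a) a rejection occurs at some $\sigma\ge\Lambda/16$, or
- (b) the probe has had $\lceil T\Lambda^\alpha\rceil$ acceptances.

**Step 3: Update:** In case (a), double $\Lambda$. In case (b), double $T$ and set $\Lambda$ to the last accepted parameter. Return to Step 1, so that the next trial is $\sigma=\Lambda$.

---

Every trial satisfies $\sigma\le\Lambda$. In case (a), the next trial $2\Lambda$ therefore lies in $[2\sigma,32\sigma]$. Hence the rule is admissible for $(\gamma_1,\gamma_2,\gamma_3)=(\frac12,2,32)$.

## 4 Proof of convergence

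In this section $\theta=1-\eta$ and $a=\mu/4$.

**Lemma 4.** *Suppose that $\Lambda\ge\mu/2$ and $t:=Ta^\alpha-3H-2\ge1$. Then a sweep tries the entries $y_0,y_1,\dots$ in order, and all those it tries exceed $a$. Suppose further that it ends at some $\sigma\le\Lambda/4$, and let $P$ be the polynomial of the accepted entries. Then*

$$\frac\lambda\sigma P(\lambda)^2\le4e^{-\theta t/2}\qquad\text{for all }\lambda\in[\mu,\Lambda/2]\text{ with }\lambda>\theta\sigma.$$

*Proof.* By (6), each half-open interval in $(a,\Lambda]$ with endpoints $y$ and $2y$ contains at least $Ta^\alpha-1\ge t$ entries. An accepted entry $y_j$ exceeds $2a$ by Lemma 1. Hence $y_{j+1}\ge y_j/2>a$, which proves the first claim.

The entries above $a$ form an $(a,T,1)$-balanced list. Let $Q$ be its polynomial. For $\lambda\in[\mu,\Lambda/2]$ one has $x=\lambda/a\ge4$, so $\ell^+(x)>1$. Lemma 3 then gives $|Q(\lambda)|\le(x-1)^{-t}$.

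Suppose that $\lambda\ge2\sigma$. The factors of $Q$ missing from $P$ have their roots in $(a,\sigma]$, so each has modulus at least 1 at $\lambda$. Thus

$$\frac\lambda\sigma P(\lambda)^2\le x(x-1)^{-2t}\le4\cdot3^{-2t}.$$

Suppose that $\theta\sigma<\lambda<2\sigma$. Then every factor of $P$ has modulus at most 1. At least $t$ of them have their root in $(2\sigma,4\sigma]$, and these are at most $1-\theta/4$. Thus $(\lambda/\sigma)P(\lambda)^2\le2e^{-\theta t/2}$. □

**Theorem 1.** *Assume AS.1, AS.2 and $\gamma_1\le\frac12$. There are $\sigma_0$ and a rule, depending only on $p,\eta,\mu,L,\epsilon$, with which Algorithm 1 accepts every step and stops within $C\kappa^{\alpha_p}\log(1/\epsilon)$ iterations.*

*Proof.* Perform one sweep, with $\Lambda=\sigma_0$ the least power of two that is at least $2L/\theta$. Choose $T$ so that $t=(2/\theta)\log(4/(\theta\epsilon^2))$ in Lemma 4.

A rejection at iteration $k$ would have $\sigma_k<L/(2\theta)\le\Lambda/4$. All eigenvalues are at most $\Lambda/2$, so (2) and Lemma 4 would give

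$$\theta\|g_k\|^2<4e^{-\theta t/2}\|g_0\|^2=\theta\epsilon^2\|g_0\|^2.$$

The algorithm therefore stops before any rejection. By Lemma 4 it cannot run past the list, which has at most $CT\Lambda^\alpha+1\le C\kappa^\alpha\log(1/\epsilon)$ entries. □

**Theorem 2.** *Assume AS.1, AS.2 and $\sigma_0\in[\mu/2,L]$. With the rule of Algorithm 2, Algorithm 1 stops within $C\kappa^{\alpha_p}\log(\kappa/\epsilon)$ iterations.*

Such a $\sigma_0$ is obtained by rounding down $g_0^TAg_0/\|g_0\|^2$, which a single evaluation of the ratio reveals.

*Proof.* By Lemma 1, $\Lambda$ stays in $[\mu/2,16L/\theta]$ and every trial lies in $[\mu/4,16L/\theta]$. An acceptance at most halves $\sigma$, and a rejection at least doubles it. The number of rejections thus exceeds the number of acceptances by at most $C\log\kappa$, so it suffices to count acceptances.

A sweep and its probe have at most $C(T\Lambda^\alpha+\log\kappa)$ acceptances. Call a *round* a maximal stretch during which $T$ is constant. Within a round, $\Lambda$ doubles from each sweep to the next. A round therefore has at most $C(TL^\alpha+\log^2\kappa)$ acceptances. Unless the algorithm stops, it ends in case (b).

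Choose $t_*\ge1$ with $t_*\le C\log(\kappa/\epsilon)$ such that

$$4\kappa^29^{-t_*}\le\theta/2,\qquad8\kappa e^{-\theta t_*/2}\le\theta\epsilon^2.$$

Consider the first round in which $Ta^\alpha\ge t_*+3H+2$, and suppose that it is completed. Let its last sweep start with gradient $g'$, and end with gradient $g$ and parameter $\sigma$.

Case (a) did not occur in the following probe. Hence $\sigma<\Lambda/16$, and every trial of that probe is below $\Lambda/8$. The probe has at least $t_*$ acceptances. Each multiplies every component with $\lambda_i>\Lambda/2$ by a factor of modulus at least 3. By (1),

$$\sum_{\lambda_i>\Lambda/2}(g^i)^2\le9^{-t_*}\kappa\|g\|^2.$$

Now split the sum in (2) at $\Lambda/2$. Use Lemma 4 for the lower part and $\lambda_i/\sigma\le4\kappa$ for the upper part:

$$\theta\|g\|^2<4e^{-\theta t_*/2}\|g'\|^2+4\kappa^29^{-t_*}\|g\|^2.$$

Since $\|g'\|^2\le\kappa\|g_0\|^2$, it follows that $\|g\|\le\epsilon\|g_0\|$. The algorithm would already have stopped, so this round is never completed.

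Initially $1/(4\kappa)\le Ta^\alpha\le1$, and $T$ doubles between rounds. There are therefore at most $C\log(\kappa t_*)$ rounds. Their total number of acceptances is at most

$$C\big(t_*\kappa^\alpha+\log^2\kappa\,\log(\kappa t_*)\big)\le C\kappa^\alpha\log(\kappa/\epsilon).\qquad\square$$

## 5 Proof of optimality

The constants in this section are absolute.

**Lemma 5.** *There is a probability measure $\pi$ on $[\mu,L]$, with at most $(2^{p-1}+1)(1+\log_2\kappa)$ atoms, such that*

$$\int\ell(\lambda/\sigma)\,d\pi(\lambda)\ge-C_1\kappa^{-\alpha}\qquad\text{for every }\sigma\in\Sigma.$$

*Proof.* By (6),

$$Z(\sigma):=\int_{\lambda>L}\ell^+(\lambda/\sigma)\,dW\le C_0L^{-\alpha}\big(1+\log^+(L/\sigma)\big).$$

Let $I$ be $[\mu,L]$ or $(L/2,L]$, with left endpoint $m$. We claim that $\int_I\ell(\lambda/\sigma)\,dW\ge-Z(\sigma)$. If $\sigma<m/2$, the integrand is nonnegative on $I$. Otherwise it is nonpositive to the left of $I$, and the claim follows from (5).

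For $\sigma\le L/8$, (6) also gives

$$\int_{(L/2,L]}\ell(\lambda/\sigma)\,dW\ge\tfrac12L^{-\alpha}\log\frac L{4\sigma}.$$

Let $\widetilde W=W|_{[\mu,L]}+2C_0W|_{(L/2,L]}$. For $\sigma\le L/8$, the terms in $\log(L/\sigma)$ cancel. For $\sigma>L/8$, the claim applies to both parts. In either case,

$$\int\ell(\lambda/\sigma)\,d\widetilde W\ge-\tfrac12C_1L^{-\alpha}$$

for an absolute constant $C_1$. The mass of $\widetilde W$ is at least $\frac12\mu^{-\alpha}$ by (6), and normalizing gives $\pi$. Each atom of $w$ produces at most $1+\log_2\kappa$ atoms of $\pi$. □

**Theorem 3.** *For all $p$, $\mu$ and $L\ge2\mu$, there is an instance of AS.1 of dimension at most $(2^{p-1}+1)(1+\log_2\kappa)$ with the following property. Under AS.2, whatever parameters are chosen and whichever steps are accepted,*

$$\|g_k\|\ge\exp(-C_1k\kappa^{-\alpha_p})\,\|g_0\|\qquad\text{for all }k.$$

*In particular, at least $C_1^{-1}\kappa^{\alpha_p}\log(1/\epsilon)$ iterations are needed.*

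*Proof.* Let $A$ be diagonal, with the atoms $\lambda_i$ of $\pi$ as its entries. Choose $x_0$ so that $(g_0^i)^2=\pi(\lambda_i)$. Let $P$ be the polynomial of the accepted steps. Jensen's inequality and Lemma 5 give

$$\|g_k\|^2=\int P^2\,d\pi\ge\exp\Big(2\int\log|P|\,d\pi\Big)\ge\exp(-2C_1k\kappa^{-\alpha}).\qquad\square$$

For fixed $p$, this instance has dimension $O(\log\kappa)$. Gradient steps with real parameters solve it exactly in that many iterations, so its difficulty is due to the format alone.

## 6 Convergence with Rounding Errors

A sweep takes its longest steps last, and these can greatly amplify earlier errors. We now interleave the parameters instead.

**AS. 3.** *An accepted step gives $x_{k+1}=x_k+s_k+e_k$ with $\|e_k\|\le\delta$. The ratio used in Step 3 of Algorithm 1 is within $(1-\eta)/2$ of $\rho(g_k,\sigma_k)$.*

Here $g_k$ remains the true gradient at $x_k$. The vector $e_k$ collects the errors in the gradient, the step and the candidate.

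**Lemma 6.** *For $0<a<\Lambda$, there is an infinite sequence starting at $\Lambda$ in which any $d$ consecutive terms are $(a,T,2^{p+1})$-balanced, with $T=d/N_\Lambda((a,\Lambda])$.*

*Proof.* Let $\Lambda=z_1>z_2>\cdots$ be the finitely many atoms of $N_\Lambda$ above $a$, and let $F_j=N_\Lambda((a,z_j])$. Define

$$n_1(k)=k,\qquad n_{j+1}(k)=\lfloor n_j(k)F_{j+1}/F_j\rfloor.$$

When $k$ increases by one, each $n_j$ increases by 0 or 1, and $n_{j+1}$ increases only if $n_j$ does. Let the $k$-th term be $z_j$, where $j$ is the largest index with $n_j(k)>n_j(k-1)$. The first term is then $\Lambda$, and exactly $n_j(k)$ of the first $k$ terms are at most $z_j$.

With $m=2^{p-1}$, one has $z_{j+m}\le z_j/2$. Consequently

$$F_{j+m}\le N((a,z_j/2])=2^{-\alpha}N((2a,z_j])\le2^{-1/2}F_j.$$

Induction on $j$ gives

$$0\le kF_j/F_1-n_j(k)\le\sum_{i\le j}F_j/F_i\le\frac m{1-2^{-1/2}}\le2^{p+1}.$$

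Subtracting these inequalities for two values of $k$ proves the lemma. □

**Theorem 4.** *Assume AS.1–AS.3. There are $\sigma_0$, a power of two $\gamma_3\le C\kappa$ and a rule, all depending only on $p,\eta,\mu,L,\epsilon$, with the following property. If $\gamma_1=1/\gamma_3$, $\gamma_2=2$ and*

$$\delta\le(\epsilon/\kappa)^C\,\|g_0\|/L,$$

*then Algorithm 1 reaches $\|g_k\|\le\epsilon\|g_0\|$ within $C\kappa^{\alpha_p}\log(\kappa/\epsilon)$ iterations.*

*Proof.* Let $\theta=(1-\eta)/2$, and let $\Lambda=\sigma_0$ be the least power of two that is at least $2L/\theta$. Put $a_i=2^{-i}\Lambda$, and let $r$ be the first index with $a_r\le\mu/4$. Define

$$\log B=2^{p+1}\big(3H+2\log(8\kappa)\big),\qquad t=\frac8\theta\log\frac{2B^2\sqrt{8\kappa/\theta}}\epsilon.$$

The schedule has stages $i=1,\dots,r$. Stage $i$ consists of the first $\lceil ta_i^{-\alpha}N_\Lambda((a_i,\Lambda])\rceil$ terms of the sequence of Lemma 6 for $a_i$. The total length $d$ is at most $C\kappa^\alpha\log(\kappa/\epsilon)$.

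By Lemma 3, consecutive terms within a stage have a polynomial bounded by $B$ on $[\mu,L]$. The polynomial $Q_i$ of a complete stage satisfies

$$|Q_i(\lambda)|\le B\exp\big(-\tfrac t4\min(1,\lambda/a_i)\big).\tag{7}$$

This is at most 1 for $\lambda\ge a_i$. For $\lambda<a_i$, every factor of $Q_i$ lies in $[0,1]$. Hence any consecutive terms of the whole schedule have a polynomial bounded by $B^2$ on $[\mu,L]$.

Suppose that the first $k$ scheduled steps have been accepted, and let $P$ be their polynomial. The current gradient $g$ then satisfies

$$\|g-P(A)g_0\|\le dB^2L\delta.$$

Suppose that the next parameter $\sigma$ belongs to stage $i$ and that $\rho(g,\sigma)<1-\theta$. Then $a_i<\sigma<\Lambda/4$, so $i\ge2$. For $\lambda\in[\mu,L]$ with $\lambda>\theta\sigma$, inequality (7) for stage $i-1$ gives $|P(\lambda)|\le B^2e^{-\theta t/8}$. Since $\lambda/\sigma\le8\kappa$, (2) yields

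$$\|g\|\le\sqrt{8\kappa/\theta}\,\big(B^2e^{-\theta t/8}\|g_0\|+dB^2L\delta\big)\le\epsilon\|g_0\|.$$

The last inequality uses $B\le\kappa^C$ and the assumption on $\delta$, with its constant taken large enough. The same bound holds at the end of the schedule, by (7) for stage $r$. Until the target is reached, every scheduled step therefore has a computed ratio of at least $1-2\theta=\eta$, and is accepted.

It remains to respect Step 4. Let $\gamma_3=2\Lambda/a_r$, and insert a trial with $\sigma=a_r/2$ after each scheduled step. Its exact ratio is at most $-3$, so it is rejected. Step 4 then allows any parameter in $[a_r,\Lambda]$, including the next scheduled one. This at most doubles the number of iterations. □

## 7 Value of the Exponent

We compare the sums in the game with the integral (3). Let $h=2u$ be the spacing of $\Sigma$ in $[1,2]$. Let $\beta_\sigma$ be half the sum of the two gaps of $\Sigma$ adjacent to $\sigma$. For $\tau\in[1,2]$, put

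$$D(\tau)=\min(\tau-1,2-\tau),\qquad E(\tau)=\frac{h^2}{h+D(\tau)}+h^2\log\frac2h.$$

**Lemma 7.** *With absolute constants, for $\frac12\le\alpha\le\frac34$,*

$$\sum_{\sigma\in S}\frac{\beta_\sigma}\sigma K_\alpha(\tau/\sigma)\le M(\alpha)+\frac{h\log2}\tau+O(E(\tau))\qquad(\tau\in(1,2)\setminus\Sigma),\tag{8}$$

$$\sum_{\lambda\in S+h/2}\frac h\lambda K_\alpha(\lambda/\tau)\ge M(\alpha)+\frac{h\log2}\tau-O(E(\tau))\qquad(\tau\in S).\tag{9}$$

*Proof.* Divide $(0,\infty)$ into cells at the points of $\Sigma$. The left side of (8) is the trapezoidal rule for $G(y)=y^{-1}(\tau/y)^{-\alpha}\ell(\tau/y)$. The left side of (9) is the midpoint rule for $G(y)=y^{-1}(y/\tau)^{-\alpha}\ell(y/\tau)$. Both functions have integral $M(\alpha)$.

On a cell of length $h'$, either rule has error at most $h'^3\max|G''|$. An interval $[2^j,2^{j+1}]$ outside $[\frac12,4]$ thus contributes $O(h^2(1+|j|)2^{-|j|/4})$. These contributions sum to $O(h^2)$.

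On $[\frac12,4]$, write $G(y)=\phi(y)\log|y-\tau|+\psi(y)$, where $\phi$ and $\psi$ have bounded $C^2$ norms and $\phi(\tau)=1/\tau$. The function $\psi$ contributes $O(h^2)$. The function $(\phi(y)-\phi(\tau))\log|y-\tau|$ has second derivative $O(1/|y-\tau|)$, and it is $O(h\log(2/h))$ on the cells within distance $h$ of $\tau$. It therefore contributes $O(h^2\log(2/h))$.

There remains $R/\tau$, where $R$ is the rule minus the integral for $\log|y-\tau|$ on $[\frac12,4]$.

Suppose that $D(\tau)<h$, so that $E(\tau)\ge h/2$. By concavity, $R\ge0$ for the midpoint rule. For the trapezoidal rule, every cell not containing $\tau$ has a nonpositive error, and direct integration bounds the error of the remaining cell by $h$. Both claims follow.

Suppose that $D(\tau)\ge h$. A cell at distance $z\ge h$ from $\tau$ contributes $O(h^3/z^2)$. The grids $\Sigma$ and $h\mathbb Z$ agree on $[1,2]$. Replacing our cells by all the cells of $h\mathbb Z$ thus changes $R$ by $O(h^2/D(\tau))$.

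On $h\mathbb Z$, Euler's sine product and Stirling's formula evaluate the total error. It equals $h\log|2\sin(\pi\tau/h)|\le h\log2$ for the trapezoidal rule. It equals $h\log2$ for the midpoint rule when $\tau\in h\mathbb Z$. □

**Theorem 5.** *The exponent $\alpha_1$ is the unique root in $(\frac12,1)$ of*

$$\sum_{j\in\mathbb Z}2^{-\alpha j}\log|1-2^{j-\alpha}|=0,\tag{10}$$

*and $0.525<\alpha_1<0.526$. The sequence $\alpha_p$ is nonincreasing, and as $p\to\infty$,*

$$\alpha_p=\frac12+\frac u{2\pi^2}+o(u).$$

*Proof.* For $p=1$, the sign of $v(\alpha)$ is that of the maximum of

$$\Phi(x)=\sum_j2^{-\alpha j}\ell(2^jx)$$

on $(\frac12,1)$, where $\Phi$ is concave. Put $q=\frac12$ and $z=q^{1-\alpha}$. Expanding geometric series gives

$$-\Phi'(x)=\sum_{n\in\mathbb Z}\frac{z^n}{1-xq^n}=\sum_{m,n\ge0}x^mz^nq^{mn}-\sum_{m,n\ge1}x^{-m}z^{-n}q^{mn}.$$

When $xz=q$, shifting both indices by one turns the second double sum into the first. This is a known zero of Kronecker's series [12]. The maximum of $\Phi$ is therefore at $x=2^{-\alpha}$, which proves (10).

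The terms of (10) decay geometrically in both directions. To three decimals, their sum is $0.011$ at $\alpha=0.525$ and $-0.010$ at $\alpha=0.526$.

Since $\Sigma_p\subset\Sigma_{p+1}$, the exponents are nonincreasing, and Lemma 7 applies to all of them. Integrate (8) against $w$ and (9) against $c$. By (4),

$$\int\Big(\frac{h\log2}\tau-O(E)\Big)dc\ \le\ -M(\alpha_p)\ \le\ \int\Big(\frac{h\log2}\tau+O(E)\Big)dw.\tag{11}$$

The right side is $O(h)$, and $-M(\alpha)=(\pi/\alpha)\tan(\pi(\alpha-\frac12))$. Hence $\alpha_p\to\frac12$.

We next show that $c$ and $w$ converge weakly to the Haar measure $d\tau/(\tau\log2)$ on the circle $(0,\infty)/2^{\mathbb Z}$. We use that $M(\frac12+i\omega)\ne0$ for real $\omega\ne0$.

The nonpositive function $\lambda\mapsto\int K_{\alpha_p}(\lambda/\sigma)\,dc(\sigma)$ has norm $-M(\alpha_p)\to0$ in $L^1(d\lambda/\lambda)$. By (3), its Fourier coefficients are $M(\alpha_p+i\omega)\int\sigma^{-i\omega}\,dc$. Every Fourier coefficient of $c$ with $\omega\ne0$ therefore tends to zero.

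Let $w_\infty$ be a weak limit point of the measures $w$. Given $\sigma>0$, choose $\sigma_p\in\Sigma_p$ with $\sigma_p\to\sigma$. For each $b>0$, the function $\max(K,-b)$ is finite and jointly continuous. Passing to the limit in (4) and then letting $b\to\infty$ gives

$$\int K_{1/2}(\lambda/\sigma)\,dw_\infty(\lambda)\ge0.$$

This function of $\sigma$ has integral $M(\frac12)=0$, so it vanishes almost everywhere. Taking Fourier coefficients shows that $w_\infty$ is the Haar measure.

The function $1/\tau$ on $[1,2)$ is bounded, and it is continuous on the circle except at one point. The function $E/h$ is bounded and tends to zero uniformly outside each neighborhood of that point. Both sides of (11) therefore equal

$$h\int_1^2\frac{d\tau}{\tau^2}+o(h)=u+o(u).$$

Since $-M(\alpha)\sim2\pi^2(\alpha-\frac12)$ as $\alpha\to\frac12$, the theorem follows. □
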